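# How Much Smoothness Can Quantized Boosting Exploit?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

AdaBoost can be run forever without overfitting if the predictors are first rounded to a suitable grid. Jiang (2001, Sec. 7) showed that, with a rich enough base system, the limit is the histogram rule. Its excess error is $O(n^{-1/(d+2)})$ when the signal has bounded first derivatives. One may ask whether smoother signals give a better rate, and whether a better quantizer, randomization or bagging would gain more. In regression, a histogram can exploit only one derivative, and a nonnegative local average only two.

We show that in classification the limits are two and three. Let the predictor density be bounded above and below on $[0,1]^d$, and let the signal have Hölder smoothness $\beta$, so that the minimax excess error is $n^{-\beta/(2\beta+d)}$.

1. Quantized AdaBoost is minimax for all $\beta\le2$. However large $\beta$ is, no histogram rule beats $n^{-2/(d+4)}$ if its cells, and its predictions on empty cells, are chosen without the labels.
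2. An average over shifted grids is minimax for all $\beta\le3$, and so is the ordinary $k$-nearest neighbor rule. No average of the labels with nonnegative weights chosen without the labels beats $n^{-3/(d+6)}$.
3. Some rule that is monotone in the labels is minimax within a logarithmic factor for each $\beta\le4$. No monotone rule beats $n^{-4/(d+4)}$. Hence for each $\beta>4$ all monotone rules, including bagged votes of histograms, lose a power of $n$ when $d$ is large.

The upper bounds in 2 and 3 assume a periodic signal and a periodic Lipschitz density. The lower bounds already hold for periodic signals and the uniform density. For 1 and 2 we also find the exact order under a margin condition with exponent $\alpha\le1/\beta$.

The earlier bounds that we know for these families stop at the regression limits. They use at most one derivative for histograms [Kohler and Krzyżak (2007); Csáji, Györfi, Tamás and Walk (2024)], and at most two for nearest neighbors and forests [Chaudhuri and Dasgupta (2014); Mourtada, Gaïffas and Scornet (2020)]. Further smoothness has been handled by higher order methods [Audibert and Tsybakov (2007); Binev, Cohen, Dahmen and DeVore (2014); Okuno and Shimodaira (2020)].

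It has long been recognized that bias matters less in classification [Friedman (1997)]. Samworth (2012) obtains the rate $n^{-4/(d+4)}$ for weighted neighbors when the gradient does not vanish on the decision boundary, an assumption we do not make. A one-dimensional relative of our first upper bound occurs in Jia, Xie, Kallus and Frazier (2023), where a simple bandit policy benefits from a second derivative.

## 2 Framework for Quantized Boosting

We observe $n$ independent copies $(X_i,Z_i)$ of $(X,Z)\in[0,1]^d\times\{\pm1\}$. Let $p$ be the density of $X$, and call $f(x)=E(Z\mid X=x)$ the *signal*. The excess of the prediction error of a rule $\hat Z$ over the Bayes error is
$$R(\hat Z)=E\big\{|f(X)|\,I[\hat Z(X)\ne\operatorname{sgn}f(X)]\big\}.$$

Fix $\beta>0$ and $\alpha\ge0$. **Throughout we assume $\alpha\beta\le1$.** Let $q$ be the largest integer strictly below $\beta$, and write $\|D^kf\|=\sup_{|e|=1}|\partial_e^kf|$. The family $\mathcal P$ consists of the distributions satisfying the following conditions.

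- The signal extends to $\mathbb R^d$ with $\|D^kf\|\le C_0$ for $k\le q$, and $\|D^qf(x)-D^qf(z)\|\le C_0|x-z|^{\beta-q}$.
- The density satisfies $1/C_0\le p\le C_0$.
- The *margin condition* $P(0<|f(X)|\le t)\le C_0t^\alpha$ holds for all $t>0$.

The last condition is void when $\alpha=0$. In the subfamily $\mathcal P^\circ$, both $f$ and $p$ extend periodically and $p$ is $C_0$-Lipschitz. Distances are then taken on the torus.

We take $C_0$ sufficiently large in terms of $\alpha,\beta,d$, and take $n$ large. The signs $\lesssim$ and $\asymp$ hide constants that do not depend on $n$, the distribution or, in lower bounds, the rule. For a set, $|\cdot|$ denotes volume.

Put $s=\beta(1+\alpha)$. Local polynomial rules attain $R\lesssim n^{-s/(2\beta+d)}$ uniformly on $\mathcal P$ [Audibert and Tsybakov (2007, Theorem 3.3)]. This is the minimax rate on both families, as we check in Section 5.

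In *quantized AdaBoost*, the cube is divided into cells and each predictor is replaced by a representative of its cell. We assume that the base system has positive angular span on the representatives. That is, for every labeling and probability weighting of them, some base classifier has weighted correlation bounded away from zero.

Let $N_\pm$ count the two labels in a cell. Jiang (2001, Proposition 10) shows that in each nonempty cell the boosted fit satisfies
$$\hat F_t\to\hat F_\infty=\tfrac12\log(N_+/N_-).$$
If $N_+\ne N_-$, the prediction $\hat Z_t$ equals the majority label from a finite time on.

We consider three classes of rules. An object is *label-free* if it depends only on $X_1^n$ and on independent randomization.

**Quantizer rules.** Take any label-free countable partition, with cells of any shape. The prediction is constant on each cell and agrees with the strict majority when there is one. On empty cells it is label-free. This covers quantized AdaBoost at large times, provided that empty cells are absent or receive a default label.

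**Averaging rules.** At each $x$ take a label-free probability vector $w(x)$. The prediction is the sign of $\sum_iw_i(x)Z_i$ whenever this sum is nonzero. We also allow $w(x)=0$, with a label-free prediction. This class includes quantizer rules and nearest neighbor rules.

Another example is *dithered quantization*. Shift a periodic grid of width $h$ uniformly at random, boost forever, and average $(N_++N_-)\tanh\hat F_\infty(x)=N_+-N_-$ over the shift. The resulting prediction is the sign of
$$\sum_iZ_i\prod_{j=1}^d\big(1-|X_{ij}-x_j|/h\big)_+ .$$

**Monotone rules.** The prediction at each $x$ is nondecreasing in each $Z_i$, when the predictors and the randomization are held fixed. With label-free tie-breaking, this class includes all averaging rules and all majority votes of them over label-free subsamples and partitions.

We index quantizer rules by $r=1$ and averaging rules by $r=2$. Call the parameters *critical* for $r$ if $s=r+1$ and $0<\alpha\beta<1$. Define
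$$B_r(h)=\begin{cases}h^{r+1}\log(1/h)&\text{in the critical case},\\ h^{\min(s,\,r+1)}&\text{otherwise}.\end{cases}$$
Let $h_{r,n}$ balance $B_r(h)$ with $(nh^d)^{-(1+\alpha)/2}$. With $\beta_r=\min\{\beta,(r+1)/(1+\alpha)\}$, their common order is
$$\varepsilon_{r,n}=\begin{cases}n^{-s/(2\beta+d)}(\log n)^{d/(2\beta+d)}&\text{in the critical case},\\ n^{-\beta_r(1+\alpha)/(2\beta_r+d)}&\text{otherwise}.\end{cases}$$
We will show that $\varepsilon_{r,n}$ is the exact best rate for class $r$ on $\mathcal P^\circ$, and also on $\mathcal P$ when $r=1$.

## 3 Smooth Signals Near Their Zeros

Why should classification gain a derivative? The bias of a histogram is large where the signal is steep, but it changes the prediction only where the signal is also small. A smooth signal cannot be both steep and small on a large set.

To quantify this we use a local scale of the kind employed by Fefferman and Phong (1978). For $\beta>1$ put
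$$\rho(x)=\max_{0\le k\le q}\|D^kf(x)\|^{1/(\beta-k)}.$$
This function is uniformly bounded. We also use the classical sublevel estimate [see Carbery, Christ and Wright (1999)]: if $k\ge1$, $\psi\in C^k$ and $|\psi^{(k)}|\ge c$ on an interval, then on that interval
$$|\{|\psi|\le t\}|\le C_k(t/c)^{1/k}.\tag{1}$$

Let $\kappa$ be a small fixed power of two. For each dyadic number $a$, let $\mathcal Q_a$ consist of the dyadic subcubes $Q$ of $[0,1]^d$ of side $\kappa a$ that contain a point $x_0$ with $a/2<\rho(x_0)\le a$. Let $V_a$ be their total volume. For each such cube set
$$g(u)=a^{-\beta}f(x_0+au),\qquad u\in Q'=(Q-x_0)/a.$$

**Lemma 1** *(Local Structure). Let $\beta>1$. If $\kappa$ is small enough, the following hold uniformly on $\mathcal P$.*

*(i) The derivatives of $g$ through order $q$ are bounded on $Q'$. For some $k\le q$, we have $|\partial_e^kg|\gtrsim1$ on $Q'$ for all unit vectors $e$ in a spherical cap of fixed radius.*

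*(ii) $|\{u\in Q':|g(u)|\le t\}|\lesssim t^{1/q}$ for all $t>0$.*

*(iii) $V_a\lesssim a^{\alpha\beta}$ and $\sum_aV_a\lesssim1$.*

*Proof.* We have $\|D^kg(0)\|\le1$ for all $k\le q$, and $\|D^kg(0)\|\ge2^{-\beta}$ for at least one $k$. The Hölder constant of $D^qg$ is at most $C_0$. By Taylor's theorem, these derivatives are uniformly bounded and equicontinuous on the unit ball. For small $\kappa$ this gives (i), and also $a/4\le\rho\le2a$ on $Q$.

If $k\ge1$ in (i), apply (1) along lines in direction $e$ to get (ii). If $k=0$, the set in (ii) is empty for small $t$.

By (ii), $0<|f|\le(2a)^\beta$ almost everywhere on $Q$. The margin condition therefore gives $V_a\lesssim a^{\alpha\beta}$. Since $a/4\le\rho\le2a$ on $Q$, each point is covered for at most four values of $a$. ∎

The bias of our rules at $x$ will be at most a constant times
$$b(x)=\begin{cases}h^\beta,&\beta\le r,\\ h^r\{\rho(x)+h\}^{\beta-r},&r<\beta\le r+1.\end{cases}$$

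**Lemma 2** *(Cost of the Bias). Let $\beta\le r+1$ and $h\le1/2$. For each fixed $A$, uniformly on $\mathcal P$,*
$$\int_{[0,1]^d}|f|\,I[|f|\le Ab]\,dx\lesssim B_r(h).$$

*Proof.* By the margin condition, a region where $|f|\lesssim h^\beta$ contributes $O(h^s)$. This settles the case $\beta\le r$, and otherwise settles the region $\{\rho\le h\}$.

Now let $q=r$, $a>h$ and $\tau=h/a$. On a cube of $\mathcal Q_a$, the inequality $|f|\le Ab$ implies $|g|\lesssim\tau^r$. By Lemma 1(ii), this occurs on a fraction $O(\tau)$ of the cube. The remaining integral is thus at most a constant times
$$\sum_{a>h}V_a\,a^\beta(h/a)^{r+1}\lesssim h^{r+1}\sum_{h<a\lesssim1}a^{s-r-1}.$$
The right side is $O(B_r(h))$ except when $\alpha=0$ and $\beta=r+1$. In that case the left side equals $h^{r+1}\sum_{a>h}V_a\lesssim h^{r+1}$. ∎

## 4 Improved Rates for Quantization and Averaging

**Proposition 1** *(Risk Upper Bounds).*

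*(i) Quantized AdaBoost with positive angular span, on a cubic grid of width $h\asymp h_{1,n}$, satisfies*
$$\sup_{\mathcal P}\ \limsup_{t\to\infty}R(\hat Z_t)\lesssim\varepsilon_{1,n}.$$

*(ii) Dithered quantization with $h\asymp h_{2,n}$, and the $k$-nearest neighbor rule with $k\asymp nh_{2,n}^d$, satisfy*
$$\sup_{\mathcal P^\circ}R\lesssim\varepsilon_{2,n}.$$

*These bounds hold whatever is predicted at ties and on empty cells.*

*Proof.* If $\beta>r+1$, replace $\beta$ by $r+1$ and enlarge $C_0$. This enlarges the family and leaves $B_r$ unchanged. So assume $\beta\le r+1$, and put $N=nh^d$.

For a kernel $K\ge0$ supported in $|v|\le\sqrt d\,h$, consider the local mean
$$m=\frac{\int K(v)f(x+v)p(x+v)\,dv}{\int K(v)p(x+v)\,dv}.$$
We claim that $|m-f(x)|\lesssim b(x)$, provided in case (ii) that $K$ is even. In case (i), Taylor's theorem gives $|f(x+v)-f(x)|\lesssim b(x)$. The same argument covers case (ii) when $\beta\le1$.

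In the rest of case (ii),
$$f(x+v)=f(x)+\nabla f(x)\cdot v+O(b(x)).$$
Since $K$ is even and $p$ is Lipschitz, the weighted mean of $v$ is $O(h^2)$. Also $h^2|\nabla f(x)|\lesssim b(x)$; for $\beta>2$ this follows from $|\nabla f|\le\rho^{\beta-1}\lesssim\rho^{\beta-2}$. The claim follows.

Take $A$ large and suppose $|f(x)|>Ab(x)$. Then $m$ has the sign of $f(x)$, and $|m|\ge|f(x)|/2$. We show that
$$P\{\text{error at }x\}\lesssim\exp\{-cNf(x)^2\}.\tag{2}$$

The histogram and dithered rules use a statistic $\sum_iZ_iK(X_i-x)$ with $0\le K\le1$ and $\int K=h^d$. Its mean has the correct sign and magnitude $\gtrsim N|f(x)|$, and its variance is $O(N)$. Bernstein's inequality gives (2), with a zero statistic counted as an error.

For nearest neighbors, take $h$ to be a large constant times $(k/n)^{1/d}$. The distance to the $(k+1)$st neighbor exceeds $h$ with probability at most $e^{-ck}$. Given this distance, the $k$ nearer observations form an independent sample from the corresponding ball. Take $K$ to be the indicator of that ball and apply Hoeffding's inequality to get (2).

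Splitting according to the dyadic size of $\sqrt N|f|$, the margin condition gives
$$E\big\{|f(X)|e^{-cNf(X)^2}\big\}\lesssim N^{-(1+\alpha)/2}.$$
Together with Lemma 2, this yields $R\lesssim B_r(h)+N^{-(1+\alpha)/2}$. The statement for $\hat Z_t$ follows from its convergence to the majority label and Fatou's lemma. ∎

**Remark 1** The usual uniform bias bound gives the rate $n^{-r(1+\alpha)/(2r+d)}$ for $\beta\ge r$. Whenever $\beta>r$ and $\alpha\beta\le1$, we have $\beta_r>r$, so Proposition 1 improves that rate by a power of $n$.

## 5 Limits of Quantization and Averaging

Can irregular cells, locally varying bandwidths or other weights do better?

**Proposition 2** *(Matching Lower Bounds). Every quantizer rule has $\sup_{\mathcal P^\circ}R\gtrsim\varepsilon_{1,n}$. Every averaging rule has $\sup_{\mathcal P^\circ}R\gtrsim\varepsilon_{2,n}$. Both bounds hold with $X$ uniform.*

We need a bound on the fluctuation of a weighted vote. Write $\|w\|$ for the Euclidean norm.

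**Lemma 3** *(Error of a Weighted Vote). Suppose $|f|\le1/2$, $f(x)\ne0$, $w=w(x)\ne0$, and*
$$\operatorname{sgn}f(x)\sum_iw_if(X_i)\le\|w\|/8.$$
*Given the predictors and the randomization, the averaging rule errs at $x$ with probability at least $1/48$.*

*Proof.* Let $\xi=\operatorname{sgn}f(x)\sum_iw_i\{Z_i-f(X_i)\}$ and $v^2=E\xi^2$. Each centered label has variance at least $3/4$ and magnitude at most $3/2$. Hence $v^2\ge\frac34\|w\|^2$ and $E\xi^4\le3v^4$. By Hölder's inequality,
$$E\xi_-=\tfrac12E|\xi|\ge v/(2\sqrt3)\ge\|w\|/4.$$
The Paley–Zygmund inequality gives $P(\xi<-\|w\|/8)\ge1/48$. On this event the vote has strictly the wrong sign. ∎

*Proof of Proposition 2.* Let $X$ be uniform. We draw the signal at random, independently of all predictors, and bound the average risk from below.

We use the bump $\phi(u)=(1-|u|^2)_+^\beta$. It has Hölder smoothness $\beta$ and satisfies $|\{0<\phi\le t\}|\lesssim t^{1/\beta}$. Rescaling a bump to width $a$ and height $a^\beta$ preserves its Hölder constant. Adding bumps with disjoint interiors at most doubles that constant.

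**Step 1: all rules.** We use the usual hypercube construction [cf. Audibert and Tsybakov (2007)]. Take a grid of width $h\asymp n^{-1/(2\beta+d)}$. In $\lceil h^{\alpha\beta-d}\rceil$ of its cells, with centers $z_l$, place bumps $\pm ch^\beta\phi(2(z-z_l)/h)$ with independent signs. Since $\alpha\beta\le1$,
$$|\{0<|f|\le t\}|\lesssim h^{\alpha\beta}\min(1,t^{1/\beta}/h)\le t^\alpha .$$

Changing one sign changes the sample law by Kullback–Leibler divergence $O(c^2nh^{2\beta+d})$. For small $c$ the total variation distance is at most $1/2$. Any rule therefore errs with average probability at least $1/4$ at each point inside a bump, and has average risk $\gtrsim h^s$.

This proves the minimax lower bound, and the proposition when $s<r+1$. Assume from now on that $s\ge r+1$, which implies $\beta\ge r$ and $\alpha\le1/r$. Put
$$h=h_{r,n},\qquad\delta=\{16n(2h)^d\}^{-1/2}.$$
Let $\Omega$ be the event that $w(X)=0$ or $\|w(X)\|\ge\delta$. Its probability does not depend on the signal.

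**Step 2: concentrated weights.** Suppose $P(\Omega)\ge1/2$. Let $\theta$ be uniform on the circle, put $a=\delta^\alpha/2$, and take the periodic signal
$$f(z)=\pm(\delta/8)\,\phi((z_1-\theta)/a)$$
with a random sign. It is smooth enough because $\delta a^{-\beta}\lesssim1$. It satisfies the margin condition because $a\min\{1,(t/\delta)^{1/\beta}\}\le t^\alpha$.

For each $x$, we have $|f(x)|\gtrsim\delta$ with probability at least $a$. On $\Omega$, either Lemma 3 applies or the prediction is independent of the random sign. The average risk is therefore $\gtrsim\delta^{1+\alpha}\asymp\varepsilon_{r,n}$.

**Step 3: diffuse weights reach far.** Suppose instead that $P(\Omega^c)>1/2$. Consider the two ranges of distances $J_1=(h,\sqrt h]$ and $J_2=(\sqrt h,1/2]$.

For a quantizer rule, draw $X'$ uniformly from the cell containing $X$. Given the training data, $X'$ is uniform on the cube, and it receives the same prediction as $X$. Consequently
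$$2R\ge E\big\{\min(|f(X)|,|f(X')|)\,I[f(X)f(X')<0]\big\}.\tag{3}$$
On $\Omega^c$ the cell contains more than $\delta^{-2}$ observations. There are at most $n\delta^2$ such cells, so
$$P\{\Omega^c,\ |X-X'|_\infty\le h\}\le n\delta^2(2h)^d=1/16.$$
We can therefore fix a coordinate $j$ and a range $J\in\{J_1,J_2\}$ such that, with probability at least $1/(8d)$,
$$\text{the $j$th coordinates of $X$ and $X'$ are at a distance in }J.\tag{4}$$

For an averaging rule, Markov's inequality shows that, with probability at least $3/4$, at most $\delta^{-2}/4$ observations satisfy $|X_i-X|_\infty\le h$. On $\Omega^c$ their total weight is then below $1/2$, by Cauchy–Schwarz. We can therefore fix $j$ and $J$ such that, with probability at least $1/(8d)$, the point $x=X$ satisfies
$$\sum_iw_i(x)\,I[|X_{ij}-x_j|\in J]\ge1/(4d).\tag{5}$$

Below we condition on (4) or (5), and write $\eta$ for the lower endpoint of $J$.

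**Step 4: one crossing or one valley.** For $r=1$ take $f(z)=\frac12\sin2\pi(z_j-\theta)$, with $\theta$ uniform. This satisfies the margin condition for $\alpha\le1$. With probability at least $\eta/3$, $\theta$ lies in the middle third of the shorter arc between the coordinates in (4). The two signal values then have opposite signs and magnitude $\gtrsim\eta$. By (3), the average risk is $\gtrsim\eta^2$.

For $r=2$ we use a quadratic test function, as in Korovkin's theory of positive operators:
$$f(z)=\tfrac12\{\sin^2\pi(z_j-\theta)-\epsilon^2\},\qquad\epsilon=\eta/(2\sqrt d).$$
Here $|\{|f|\le t\}|\lesssim\sqrt t$, so the margin condition holds for $\alpha\le1/2$.

With probability $\epsilon/\pi$ we have $|x_j-\theta|\le\epsilon/(2\pi)$, and then $f(x)\le-3\epsilon^2/8$. The observations counted in (5) have $\sin^2\pi(X_{ij}-\theta)\ge\eta^2$, so
$$\sum_iw_if(X_i)\ge\tfrac12\{\eta^2/(4d)-\epsilon^2\}=0.$$
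By Lemma 3, the average risk is $\gtrsim\eta^3$.

In both cases we have obtained $\eta^{r+1}$. This is $\gtrsim B_r(h)$ unless the parameters are critical and $J=J_1$.

**Step 5: the logarithm.** In the remaining case $r<\beta<r+1$ and $0<\alpha\beta<1$. For each dyadic $a\in[4\sqrt h,a_0]$, take $M_a=\lceil a^{\alpha\beta-1}\rceil$ arcs of length $2a$. If the constant $a_0$ is small, all these arcs fit disjointly on the circle. Rotate the whole arrangement uniformly.

On an arc with center $\theta$ and length $2a$, put $f(z)=\pm\frac12a^\beta G((z_j-\theta)/a)$, where
$$G(u)=\begin{cases}u\,\phi(u),&r=1,\\ (u^2-\epsilon^2/a^2)\,\phi(u),&r=2.\end{cases}$$
Here $\epsilon=c_1h$ for a small constant $c_1$, and the signs are independent. Put $f=0$ off the arcs.

Since $\beta>r$, we have $|\{0<|G|\le t\}|\lesssim t^{1/\beta}$, uniformly in $a$. Thus
$$|\{0<|f|\le t\}|\lesssim\sum_aa^{\alpha\beta}\min(1,t^{1/\beta}/a)\lesssim t^\alpha,$$
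and the distribution belongs to $\mathcal P^\circ$.

For $r=1$, each center falls in the middle third between the coordinates in (4) with probability at least $h/3$. Both coordinates then lie in that arc, with opposite signal values of magnitude $\gtrsim a^{\beta-1}h$. Each arc contributes $\gtrsim a^{\beta-1}h^2$ to (3).

For $r=2$, each center falls within $\epsilon/2$ of $x_j$ with probability $\epsilon$. Then $G<0$ at $x$ and $|f(x)|\gtrsim a^{\beta-2}h^2$. At the observations counted in (5),
$$G\ge(3/4)^\beta(h^2/4-\epsilon^2)/a^2,$$
whereas $G\ge-\epsilon^2/a^2$ everywhere. For small $c_1$, the contribution of this arc to $\sum_iw_if(X_i)$ therefore has sign opposite to $f(x)$. The contribution of the other arcs is symmetric, because their signs are independent. So Lemma 3 applies with probability at least $1/2$, and the arc contributes $\gtrsim a^{\beta-2}h^3$ to the risk.

The events for different arcs are disjoint. The average risk is thus at least a constant times
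$$h^{r+1}\sum_aM_aa^{\beta-r}\ge h^{r+1}\sum_aa^{s-r-1}\asymp h^{r+1}\log(1/h).\qquad∎$$

**Remark 2** The label-free restriction matters. A partition chosen with the labels could copy the decision boundary of another classifier. Proposition 2 also does not cover very fine grids on which AdaBoost itself fills in the empty cells.

## 6 Voting and Other Monotone Rules

Bagging by majority vote is nonlinear in the labels, so Proposition 2 does not cover it. Can such rules exploit unlimited smoothness? In dimension five and higher they cannot. Throughout this section $\alpha=0$.

**Proposition 3** *(Lower Bound for Monotone Rules). For every $\beta$, every monotone rule has*
$$\sup_{\mathcal P^\circ}R\gtrsim n^{-4/(d+4)}.$$
*This exceeds the minimax rate by a power of $n$ when $d>4$ and $\beta>4d/(d-4)$.*

*Proof.* Let $X$ be uniform. In the span of $1$, $\cos2\pi z_j$ and $\sin2\pi z_j$ for $j\le d$, let $\mathcal B$ be the set of functions with $\sup|f|\le1/4$. Use Lebesgue measure on the coefficients. All signals in $2\mathcal B$ are admissible. Put
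$$\psi_x(z)=\frac1{8d}\sum_j\sin^2\pi(z_j-x_j),\qquad\delta=cn^{-2/(d+4)}.$$

Fix $x$. The set of $f\in\mathcal B$ with $-2\delta\le f(x)\le-\delta$ has measure $\gtrsim\delta$, as one sees by varying the constant coefficient. For such $f$ define
$$f_1=f+3\delta-\psi_x\in2\mathcal B,\qquad f_2=\max(f,f_1).$$
Then $f_1(x)\ge\delta$. The functions $f_2$ and $f$ differ by at most $3\delta$, on a set of volume $O(\delta^{d/2})$. Their sample laws have divergence $O(n\delta^{2+d/2})$, and hence total variation distance at most $1/2$ for small $c$.

Since $f_1\le f_2$, their labels can be coupled in the same order. Monotonicity gives
$$P_{f_1}\{\hat Z(x)=1\}\le P_{f_2}\{\hat Z(x)=1\}\le P_f\{\hat Z(x)=1\}+\tfrac12.$$
The error probabilities at $x$ under $f$ and $f_1$ therefore sum to at least $1/2$. The map $f\mapsto f_1$ is a translation, so
$$\int_{2\mathcal B}|f(x)|\,P_f\{\hat Z(x)\ne\operatorname{sgn}f(x)\}\,df\gtrsim\delta^2.$$
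Integrating over $x$ finishes the proof. ∎

Monotone rules can nevertheless do better than averaging rules.

**Proposition 4** *(A Fourth Derivative). For each $\beta\le4$ and each $d$, there is a monotone rule with*
$$\sup_{\mathcal P^\circ}R\lesssim n^{-\beta/(2\beta+d)}\log^4n.$$

Averaging failed in Section 5 because it filled in a narrow valley. A monotone rule can search for the direction of the valley and average along it. This leaves the places where the signal curves in two directions, which we now show to be cheap. Let $\lambda_g$ be the second largest absolute eigenvalue of the Hessian of $g$, with $\lambda_g=0$ if $d=1$.

**Lemma 4** *(Two Curved Directions). Let $3<\beta\le4$, and let $g,Q'$ be as in Lemma 1. For fixed $A$ and $0<\tau\le1$:*

*(i) $\big|\{u\in Q':|g|\le A(\tau\|Dg\|+\tau^2\|D^2g\|+\tau^3)\}\big|\lesssim\tau\log(2/\tau)$.*

*(ii) $\int_{Q'}|g|\,I[|g|\le A\tau^2\lambda_g]\,du\lesssim\tau^4\log^3(2/\tau)$.*

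*Proof.* (i) A homogeneous polynomial that vanishes on a spherical cap is zero. So the cap in Lemma 1 contains a bounded number of directions $e$ with $\|D^jg\|\lesssim\max_e|\partial_e^jg|$ for $j=1,2$. It suffices to restrict $g$ to a line in one of these directions, obtaining a function $\psi$, and to bound the length of
$$\{|\psi|\le A_1(\tau|\psi'|+\tau^2|\psi''|+\tau^3)\}\tag{6}$$
for fixed $A_1$.

We have $|\psi^{(k)}|\gtrsim1$ for some $k\le3$. If $k=0$, the set (6) is empty for small $\tau$. Otherwise, for $j<k$ and a large constant $A_2$, put
$$E_j=\{|\psi^{(j)}|\le A_2\tau|\psi^{(j+1)}|\}.$$
By Rolle's theorem, $|\psi^{(j)}|$ has a bounded number of intervals of monotonicity. Using (1),
$$|E_j|\le|\{|\psi^{(j)}|\le\tau^3\}|+A_2\tau\int_{|\psi^{(j)}|>\tau^3}\left|\frac{\psi^{(j+1)}}{\psi^{(j)}}\right|\lesssim\tau\log(2/\tau).$$
Outside these sets, $|\psi|>(A_2\tau)^j|\psi^{(j)}|$ for $1\le j\le k$. In particular $|\psi|\gtrsim A_2\tau^k$. Since the derivatives are bounded, no such point belongs to (6) when $A_2$ is large.

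(ii) Let $\Lambda$ be a constant upper bound for $\lambda_g$. Where $\lambda_g\le\Lambda\tau$, the integrand is supported on $|g|\lesssim\tau^3$. This part contributes $O(\tau^4)$ by Lemma 1(ii). For dyadic $\nu\in[\tau,1]$ consider
$$H_\nu=\{\Lambda\nu/2<\lambda_g\le\Lambda\nu,\ \ |g|\le A\Lambda\tau^2\nu\}.$$

Cut $Q'$ into cubes of side $\asymp\nu$, small enough that the Hessian varies by at most $\Lambda\nu/4$ on each. A cube meeting $H_\nu$ contains a point where $|g|\lesssim\nu^3$. By Taylor's theorem, $|g|\lesssim\nu\|Dg\|+\nu^2\|D^2g\|+\nu^3$ throughout that cube. By (i), these cubes have total volume $\lesssim\nu\log(2/\tau)$.

In one such cube choose a point of $H_\nu$. Let $e_1,e_2$ be orthonormal eigenvectors of the Hessian there, for the two largest absolute eigenvalues. Slice the cube by planes parallel to $e_1,e_2$. On each slice, $\partial_{e_1}^2g$ and $\partial_{e_2}^2g$ have constant signs, and the planar gradient satisfies
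$$|\nabla'g(u)-\nabla'g(v)|\ge(\Lambda\nu/4)|u-v|.$$
Thus $\{|\nabla'g|\le t\}$ has diameter $O(t/\nu)$. For $t=\tau\nu$ its area is $O(\tau^2)$.

On $\{t/2<|\nabla'g|\le t\}$, one of the two partial derivatives has magnitude at least $t/4$. Along each line in the corresponding direction, this holds on at most two intervals. Within them, the set $\{|g|\le A\Lambda\tau^2\nu\}$ has length $O(\tau^2\nu/t)$. This part of $H_\nu$ therefore has area $\lesssim(t/\nu)(\tau^2\nu/t)=\tau^2$.

There are $O(\log(2/\tau))$ relevant dyadic values of $t$. Hence $H_\nu$ occupies a fraction $\lesssim\tau^2\nu^{-2}\log(2/\tau)$ of each cube, and
$$\int_{H_\nu}|g|\lesssim\tau^2\nu\cdot\tau^2\nu^{-2}\log(2/\tau)\cdot\nu\log(2/\tau)=\tau^4\log^2(2/\tau).$$
Summing over $\nu$ proves (ii). ∎

*Proof of Proposition 4.* For $\beta\le3$, use Proposition 1(ii) with fixed tie-breaking. Let $3<\beta\le4$ and $h=(\log n/n)^{1/(2\beta+d)}$. Our construction borrows the max–min form of isotonic regression and the penalized pairwise comparisons of Goldenshluger and Lepski (2011).

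**Step 1: the rule.** Consider the slabs
$$S=\{v:|v|\le h,\ |e\cdot v|\le\omega h\}.$$
Here $e$ ranges over an $h^\beta$-net of the unit sphere of size polynomial in $n$, and $\omega$ over the dyadic numbers in $[h^\beta/2,1]$.

Two slabs satisfy $|S\cap S'|\gtrsim\omega\omega'h^d$. This is immediate for $d=1$. For $d\ge2$ and $\omega\le\omega'$, take the first axis along $e$ and a second so that their plane contains $e'$. The intersection then contains a box with sides of order $\omega h,\omega'h,h,\dots,h$.

For a large constant $C_1$, define
$$\hat m(S,S')=\frac{\sum_iZ_i\,I[X_i-x\in S\cap S']}{n|S\cap S'|},\qquad\operatorname{pen}(S)=\frac{C_1h^\beta}{\omega},$$
$$T(x)=\max_S\min_{S'}\{\hat m(S,S')-\operatorname{pen}(S)+\operatorname{pen}(S')\}.$$
Predict $+1$ exactly when $T(x)>0$. This rule is monotone.

We have $n|S\cap S'|\gtrsim\omega\omega'h^{-2\beta}\log n\gtrsim\log n$. For each $x$, Bernstein's inequality and a union bound show that, with probability at least $1-1/n$, all pairs satisfy
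$$|\hat m-E\hat m|\le\frac{C_1h^\beta}{\sqrt{\omega\omega'}}\le\operatorname{pen}(S)+\operatorname{pen}(S').\tag{7}$$

**Step 2: where the rule is correct.** Let $A$ be large, and suppose that at $x$
$$|f|\ge Ah^\beta,\quad |f|\ge Ah^2\|Df\|,\quad |f|\ge Ah^2\lambda_f,\quad |f|^3\ge A^2h^{2\beta+2}\|D^2f\|.\tag{8}$$
Choose a slab $S_0$ whose normal is within $h^\beta$ of a leading eigenvector $e_1$ of the Hessian, and whose width satisfies
$$\frac{\sqrt A\,h^\beta}{2|f(x)|}<\omega\le\frac{\sqrt A\,h^\beta}{|f(x)|}.$$
Then $\operatorname{pen}(S_0)\le2C_1|f(x)|/\sqrt A$. For $v\in S_0$ we have $|e_1\cdot v|\le3\omega h$, so
$$|v^\top D^2f(x)v|\le9\omega^2h^2\|D^2f\|+h^2\lambda_f\le10|f(x)|/A.$$

The even part of $v\mapsto f(x+v)$ is therefore $f(x)\{1+O(1/A)\}$ on $S_0$. Its odd part is $O(h\|Df\|+h^3)$, and the odd part of $v\mapsto p(x+v)$ is $O(h)$. By (8), the product of these odd parts is $O(|f(x)|/A)$. Every $S_0\cap S'$ is symmetric about zero, so for large $A$,
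$$\operatorname{sgn}f(x)\,E\hat m(S_0,S')\ge|f(x)|/(4C_0)\quad\text{for all }S'.$$

If $f(x)>0$, use $S=S_0$ in the maximum. If $f(x)<0$, use $S'=S_0$ in each minimum. In both cases (7) gives
$$\operatorname{sgn}f(x)\,T(x)\ge|f(x)|/(4C_0)-2\operatorname{pen}(S_0)>0.$$

**Step 3: the remaining points.** It remains to integrate $|f|$ where (8) fails. Failure of the first inequality costs $O(h^\beta)$, and this includes the region $\{\rho\le h\}$. Consider a cube in $\mathcal Q_a$ with $\tau=h/a<1$.

- If the second inequality fails, then $|g|\lesssim\tau^2\|Dg\|$. By Lemma 4(i), applied with $\tau^2$, the integral of $|g|$ over this set is $\lesssim\tau^4\log(2/\tau)$.
- If the third fails, Lemma 4(ii) bounds the integral by $O(\tau^4\log^3(2/\tau))$.
- If the fourth fails, then $|g|\lesssim\tau^{(2\beta+2)/3}$. By Lemma 1(ii), the integral is $\lesssim\tau^{8(\beta+1)/9}\le\tau^\beta$.

Each of these is $O(\tau^\beta\log^3n)$. By Lemma 1(iii),
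$$R\lesssim\frac1n+h^\beta+\sum_{a>h}V_a\,a^\beta(h/a)^\beta\log^3n\lesssim h^\beta\log^3n,$$
which gives the stated bound. ∎

## 7 Brief Conclusions

Without a margin condition, quantized AdaBoost remains minimax up to two derivatives, and no quantizer rule goes further. In the periodic model, averaging over quantizers moves the limit to exactly three. Under a margin condition with $\alpha\beta\le1$, these limits become $\beta(1+\alpha)=2$ and $\beta(1+\alpha)=3$. At the limit itself a logarithmic loss occurs exactly when $0<\alpha\beta<1$.

For monotone rules in the periodic model without a margin condition, four is the largest smoothness at which the minimax rate can be attained, up to logarithms, in every dimension. We have not determined their exact rate for $\beta>4$ in a fixed dimension, nor whether a simple vote of quantizers can match Proposition 4.
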